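\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{define}{Definition}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\eps}{\epsilon}
\newcommand{\width}{\operatorname{width}}

\title{\textbf{Optimal Reward for the Multiple Drone-Delivery Scheduling Problem (MDSP) with a Small Battery Margin and Few Spare Drones}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Multiple Drone-Delivery Scheduling Problem (MDSP), $m$ drones with battery capacity $B$ choose among $n$ deliveries, each with a fixed time interval, an energy cost and a reward. Published algorithms for the general problem guarantee a constant fraction of the optimal reward. We show that the \emph{entire} optimal reward can be collected in deterministic time polynomial in the input size and $1/\eps$, provided the batteries are enlarged to $(1+\eps)B$ and $O(\eps^{-4}\log^2(m/\eps))$ spare drones are added. This number does not depend on $n$, and the costs, rewards and intervals are arbitrary. We then give a second algorithm with the same battery margin and $O(\eps^{-1}\log^6 n)$ spare drones, and we prove that its exponent of $1/\eps$ is optimal unless $P=NP$. With no spare drones, we obtain a polynomial-time approximation scheme for MDSP with a battery margin, and one for unit-cost MDSP without a margin.
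\end{abstract}

\section{Introduction}

A truck on a fixed route can serve as a moving base for delivery drones. Each flight occupies a drone for a known period and drains a battery that is not recharged on the way. The Multiple Drone-Delivery Scheduling Problem (MDSP) asks which flights $m$ drones should make in order to earn the most reward. It was formulated and shown to be NP-hard by \cite{sorbelli22}.

For a single drone, \cite{jana22} gave a fully polynomial-time approximation scheme. They also gave a $\frac14$-approximation for instances in which no job conflicts with more than $m$ others. \cite{anupam23} improved this factor to $\frac13$ and solved the unit-cost variant exactly for constant $m$. They asked whether MDSP has a polynomial-time approximation scheme (PTAS), as multiple knapsack does \citep{chekuri05}. The best published guarantee that we know for general instances is essentially $1-1/e$. It follows by inserting the single-drone scheme into the framework of \cite{fleischer11}.

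In this paper, we ask how much extra equipment an efficient algorithm needs in order to lose no reward at all. Let $\OPT$ be the best reward of $m$ drones with capacity $B$. Our algorithms use capacity $(1+\eps)B$, and we prove the following.
\begin{itemize}
\item Reward $\OPT$ can be collected with $O(\eps^{-4}\log^2(m/\eps))$ spare drones, however many jobs there are (Theorem \ref{thm:counter}).
\item It can also be collected with $O(\eps^{-1}\log^6 n)$ spare drones, where $n$ is the number of jobs (Theorem \ref{thm:bundle}).
\item Unless $P=NP$, no algorithm polynomial in the input size and $1/\eps$ can do so with $\eps^{-1+\delta}\log^{O(1)}n$ spare drones, for any fixed $\delta>0$ (Corollary \ref{cor:hard}).
\end{itemize}
The first result gives a PTAS with exactly $m$ drones and capacity $(1+\eps)B$. It also serves all the jobs, with the same margin, using a fleet within an additive polylogarithmic term of the minimum for any fixed $\eps$.

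The main difficulty is that a drone may fly very many cheap jobs. Drones can be rerouted with few spares if we record their battery use coarsely, but then the recording errors add up along each route. Our first algorithm keeps a coarse counter and repays its errors as the schedule unfolds. Our second algorithm glues jobs together and repairs the fractional solution after each round, so that errors add up over only $O(\log n)$ rounds.

Section \ref{sec:def} defines the problem and reviews the related packing results. Section \ref{sec:alg} presents the two algorithms, and Section \ref{sec:cor} derives their consequences. Section \ref{sec:hard} proves the lower bound, and Section \ref{sec:end} lists the remaining questions.

\section{Problem Definition}
\label{sec:def}

An instance consists of a number of drones $m$, a capacity $B>0$ and $n\ge2$ jobs. Job $j$ has the following rational data:
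\begin{itemize}
\item an open interval $I_j=(l_j,r_j)$, from its launch time $l_j$ to its rendezvous time $r_j>l_j$;
\item an energy cost $c_j\in[0,B]$;
\item a reward $p_j\ge0$.
\end{itemize}
An \emph{assignment} $S$ is the set of jobs given to one drone. It is \emph{compatible} if its intervals are pairwise disjoint. Its cost is $\mathcal W(S)=\sum_{j\in S}c_j$, and its reward is $\mathcal P(S)=\sum_{j\in S}p_j$. We write $\OPT$ for the largest total reward of $m$ disjoint compatible assignments, each of cost at most $B$. In the \emph{unit-cost} variant, every $c_j$ equals $1$.

\begin{define}[$(\eps,K)$-solution]
An $(\eps,K)$-solution is a family of at most $m+K$ disjoint compatible assignments, each of cost at most $(1+\eps)B$, with total reward at least $\OPT$. We call $\eps$ the margin and $K$ the number of spare drones.
\end{define}

We assume $0<\eps\le\frac12$ and $m\le n$. In Section \ref{sec:alg}, we scale the costs so that $B=1$. We also relabel the times as integers in $[1,2n]$, preserving order and ties, and we let $t$ range over $\{0,\dots,2n\}$.

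Serving all jobs with the fewest drones is known as drone-delivery packing \citep{jana26}, or as bin packing with an interval conflict graph. \cite{epstein08} gave a $\frac73$-approximation for it. Asymptotic schemes are known when the conflict graph is a disjoint union of cliques \citep{doronarad21}, and when it is $d$-inductive, with an additive term $O(d/\eps^2)$ \citep{jansen99}. In an interval graph, $d$ can be as large as the optimum minus one. None of these results uses a margin.

We borrow several techniques. The use of prefix discrepancy for additive packing bounds comes from \cite{eisenbrand13}, and gluing small items between rounding steps appears in \cite{rothvoss13}. We round bit by bit as in \cite{lovasz86}, by blocks as in \cite{bohus90}, and over dyadic rectangles as in \cite{beckfiala81} and \cite{beck81}. Our dispatch rule is a variant of the greedy strategy for cup games \citep{dietz87}. We prove the versions that we need.

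\section{Approximation Algorithms for MDSP}
\label{sec:alg}

\subsection{The Counter Algorithm}

\subsubsection{Definitions}

Let $g\ge2$ be an integer, which will be $\Theta(1/\eps)$. Put
\[
\kappa=3g^2\lceil\ln(2mg)\rceil,\qquad k=(1+1/g)\kappa,\qquad \beta=(1+1/g)^2 .
\]
Write $\kappa c_j=a_j+w_j$, where $a_j$ is an integer and $0\le w_j<1$.

Imagine that each drone carries an integer counter, which we call its \emph{level}. Job $j$ raises the level by $a_j+1$ with probability $w_j$, and by $a_j$ otherwise. The next definition describes the expected flow of such drones.

\begin{define}[Counter plan]
A counter plan is a vector $x\ge0$ with entries $x_{j,i}$ for $i\in\{\bot,0,\dots,k-a_j\}$, such that $\sum_i x_{j,i}=1$ for every job $j$. The index $i$ is the level at launch, and $\bot$ means that the job is rejected. We put $x_j=1-x_{j,\bot}$, and the reward of $x$ is $\sum_jp_jx_j$.
\end{define}

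For $0\le i\le k$, the net demand for drones of level $i$ up to time $t$ is
\begin{equation}
N_i(x,t)=\sum_{j:\,l_j\le t}x_{j,i}-\sum_{j:\,r_j\le t}\big((1-w_j)\,x_{j,i-a_j}+w_j\,x_{j,i-a_j-1}\big),
\label{eq:N}
\end{equation}
where entries with an index out of range are zero. We define
\[
\width(x)=\sum_{i=0}^k\max_tN_i(x,t).
\]
Every term is nonnegative, since $N_i(x,0)=0$.

\subsubsection{Algorithm Description}

Algorithm \ref{alg:counter} has three stages:
\begin{itemize}
\item Find the best counter plan of width at most $m+1$ by linear programming.
\item Round it, so that every job is rejected or receives a single launch level.
\item Dispatch actual drones. The random increments are replaced by \emph{promotions}, which go to the drones whose counters lag furthest behind their battery use.
\end{itemize}

\begin{algorithm}[h]
\caption{CounterMDSP}
\label{alg:counter}
\begin{algorithmic}[1]
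\State Find a counter plan of maximum reward among those of width at most $m+1$
\State Round it to an integral counter plan $x^*$ by Lemma \ref{lem:integral}
\State For $0\le i\le k$, put $\lceil\max_tN_i(x^*,t)\rceil+2g$ drones in \emph{pool} $i$, each with \emph{debt} $0$
\State Give every level an empty \emph{room} and a \emph{meter} set to $0$
\For{each launch and rendezvous of an accepted job, in time order, rendezvous first in ties}
\State Let $j$ be the job, let $i$ satisfy $x^*_{j,i}=1$, and put $h=i+a_j$
\If{the event is a launch}
\State Remove any drone from pool $i$ and assign $j$ to it
\Else
\State Add $w_j/\beta$ to the debt of the returning drone and put it in room $h$
\State If room $h$ holds $g+1$ drones, move one of smallest debt to pool $h$
\State Add $w_j$ to meter $h$
\If{meter $h$ is at least $g$}
\State Subtract $g$ from meter $h$
\State \emph{Promote} each drone in room $h$: lower its debt by $1$ and move it to pool $h+1$
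\EndIf
\EndIf
\EndFor
\State Return the assignments of all drones
\end{algorithmic}
\end{algorithm}

Debts may be negative. Drones that reach pool $k+1$ are not used again.

\subsubsection{Runtime and Feasibility}

\begin{lemma}
\label{lem:relax}
Some counter plan has reward $\OPT$ and width at most $m+1$.
\end{lemma}

\begin{proof}
Choose independent variables $Z_j\in\{a_j,a_j+1\}$ with means $\kappa c_j$. Go through each assignment $S$ of an optimal family in time order, starting at level $0$. If the level before job $j$ exceeds $k-a_j$, \emph{restart} by resetting it to $0$. Launch $j$ at the current level, and then add $Z_j$. Let $x_{j,i}$ be the probability that $j$ is launched at level $i$. Reject the jobs outside the optimal family.

The sum $\sum_{j\in S}Z_j$ has mean at most $\kappa$. By the Chernoff bound, it exceeds $k$ with probability at most $e^{-\kappa/(3g^2)}\le\frac1{2m}$. Whether a restart occurs at a job depends only on the variables of earlier jobs. After a start or restart, a further restart requires the remaining variables to sum to more than $k$. The expected number of restarts in $S$ is therefore at most $\sum_{u\ge1}(2m)^{-u}\le1/m$.

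Apart from starts and restarts, every launch follows the rendezvous of the previous job at the same level. Moreover, $Z_j$ is independent of the launch level of $j$. Thus \eqref{eq:N} is the expected number of launches minus the expected number of rendezvous at level $i$ up to time $t$. It is at most $m+1$ for $i=0$, and at most $0$ for $i\ge1$.
\end{proof}

The next lemma removes one binary digit from a plan, with an error that does not depend on $n$.

\begin{lemma}
\label{lem:bit}
Let $s,W\ge1$. Let $x$ be a counter plan of width at most $W$ whose entries are multiples of $2^{-s}$. In polynomial time, we can find a counter plan $x'$ of no smaller reward whose entries are multiples of $2^{-s+1}$, such that
\[
|N_i(x',t)-N_i(x,t)|\le C_1\,2^{-s}(k+s+\log W)\qquad\text{for all $i$ and $t$.}
\]
Here $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Each job $j$ has an even number of entries that are odd multiples of $2^{-s}$. Pair them arbitrarily. We call a pair $(x_{j,i},x_{j,i'})$ a \emph{swap} of \emph{type} $(i,i')$. A swap inherits the interval and the numbers $c_j,a_j,w_j$ of its job.

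Given a sign $\chi=\pm1$ for each swap, we add $2^{-s}\chi$ to its first entry and subtract $2^{-s}\chi$ from its second. The result is a counter plan with entries that are multiples of $2^{-s+1}$. Reversing all signs reverses the change in reward and preserves the absolute errors. It therefore suffices to find signs with small error. We measure errors in units of $2^{-s}$.

\emph{Windows.} Two consequences of \eqref{eq:N} are
\[
\sum_{j:\,l_j\le t<r_j}x_j\le\sum_{i=0}^kN_i(x,t)\le W,
\qquad
\sum_j\kappa c_jx_j=\sum_{i=0}^k(k+1-i)N_i(x,2n)\le(k+1)W .
\]
Job $j$ has at most $2^sx_j$ swaps. Put $M=2^s(k+1)W$. Then at most $M$ swaps satisfy $l_j\le t<r_j$ for any given $t$, and the values $\kappa c_j$ of all swaps sum to at most $M$.

For each positive integer $u$, make a cut at the first time $t$, if there is one, at which the values $\kappa c_j$ of the swaps with $r_j\le t$ sum to at least $u$. There are at most $M$ cuts, and they divide the time line into open \emph{windows}. A swap is \emph{inner} if $[l_j,r_j]$ lies in a window, and \emph{outer} otherwise. A cut at $t$ meets at most $2M$ swaps, since each of them satisfies $l_j\le t<r_j$ or $l_j\le t-1<r_j$. The values $\kappa c_j$ of the inner swaps in one window sum to less than $1$. Hence these swaps have $a_j=0$, and their $w_j$ sum to less than $1$.

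Group the inner swaps by window and type. In each group of odd size, declare one swap outer. The number of outer swaps is now at most $2M^2+(M+1)(k+2)^2=O(M^3)$.

\emph{Inner swaps.} Sort a group by launch time, and match the first swap with the second, the third with the fourth, and so on. Do the same by rendezvous time. The union of two matchings is bipartite, so we can give opposite signs to all matched swaps.

Now fix a type and scan its groups in time order. By reversing all the signs in a group when necessary, we keep the sum of $\chi w_j$ over the scanned groups in $[-1,1]$. The signs in each group sum to zero, and a time $t$ lies in at most one window. Summing over the inner swaps of this type, we get
\[
\Big|\sum_{l_j\le t}\chi\Big|\le1,\qquad
\Big|\sum_{r_j\le t}\chi\Big|\le1,\qquad
\Big|\sum_{r_j\le t}\chi w_j\Big|\le2 .
\]
Since $a_j=0$, type $(i,i')$ affects only the levels $i,i+1,i',i'+1$. By \eqref{eq:N}, its error at each of them is $O(1)$. A level is affected by $O(k)$ types, so the inner swaps cause an error of $O(k)$.

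\emph{Outer swaps.} Each swap contributes at most six terms to \eqref{eq:N}. A term has a level, a time and a coefficient in $[-1,1]$, and it is multiplied by the sign of the swap. The error in $N_i(\cdot,t)$ is the sum of the terms of level $i$ with time at most $t$.

Allow fractional signs in $[-1,1]$, starting from $0$. Suppose that $F$ signs are strictly between $-1$ and $1$, and freeze the others. At each level, sort the terms of these $F$ swaps by time and cut them into blocks of $12$, leaving at most $11$ at the end. There are at most $F/2$ blocks in all. Move to a vertex of the polytope of signs that preserve every block sum. At most $F/2$ signs remain fractional, and every prefix sum changes by at most $22$. After $O(\log M)$ such steps, all signs are $\pm1$ and the error is $O(\log M)$.

The total error is $O(k+\log M)=O(k+s+\log W)$.
\end{proof}

\begin{lemma}
\label{lem:integral}
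A counter plan of width at most $m+1$ can be turned, in polynomial time, into an integral counter plan of no smaller reward and of width $m+O(k^2)$.
\end{lemma}

\begin{proof}
Let $s_0$ be the least integer with $2^{s_0}\ge2n(k+2)$. For each job $j$, round all entries down to multiples of $2^{-s_0}$ and add the lost weight to $x_{j,0}$. The reward does not decrease, and each $N_i(x,t)$ changes by at most $1$.

Apply Lemma \ref{lem:bit} for $s=s_0,\dots,1$ with $W=m+C_2k^2$. As long as its hypothesis on the width has held, the current width is at most
\[
m+1+(k+1)\Big(1+C_1\sum_{s\ge1}2^{-s}(k+s+\log W)\Big)=m+O\big(k(k+\log W)\big).
\]
Since $\log m=O(k)$, we have $\log W=O(k+\log C_2)$. For a large enough constant $C_2$, the displayed bound is at most $W$. By induction, the hypothesis holds at every step.
\end{proof}

We now analyze the dispatch stage. An \emph{epoch} of level $h$ is the sequence of arrivals in room $h$ from one promotion event (or the beginning) up to the next. The last epoch of a level may be unfinished. The \emph{weight} of an arrival is the number $w_j<1$ of its job.

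A meter lies in $[0,1)$ when an epoch begins. Every epoch therefore has total weight less than $g+1$. A finished epoch has total weight greater than $g-1$, and hence at least $g$ arrivals. It follows that every promotion event moves exactly $g$ drones.

\begin{lemma}
\label{lem:pool}
Algorithm \ref{alg:counter} finds a drone for every launch. It uses $m'=m+O(k^2)$ drones.
\end{lemma}

\begin{proof}
Suppose that all launches before time $t$ have succeeded. Up to and including time $t$, let $D_i$ be the number of launches required from pool $i$. Let $A_i$ be the number of arrivals in room $i$, and let $V_i$ be their total weight, with $V_{-1}=0$. By \eqref{eq:N},
\[
N_i(x^*,t)=D_i-A_i+V_i-V_{i-1}.
\]
At most $V_i$ drones have been promoted out of level $i$, and at least $V_{i-1}-g$ have been promoted into it. At most $g$ drones are in room $i$. If pool $i$ started with $n_i$ drones, its balance after the launches at time $t$ is at least
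\[
n_i-D_i+A_i-V_i+(V_{i-1}-g)-g=n_i-N_i(x^*,t)-2g\ge0 .
\]
The rendezvous at time $t$ are processed first, so these launches succeed. Finally, $m'\le\width(x^*)+(k+1)(2g+1)=m+O(k^2)$.
\end{proof}

\subsubsection{Approximation Guarantee}

\begin{lemma}
\label{lem:debt}
At the end of Algorithm \ref{alg:counter}, every debt is at most $1+g\ln m'$.
\end{lemma}

\begin{proof}
For the analysis, lower by $1$ the debt of each drone that is still in a room at the end. We regard this as the promotion event of its unfinished epoch. Let $\Phi$ be the sum of $e^{f/g}$ over all drones, where $f$ is the debt. Initially $\Phi=m'$. We show that the changes belonging to any one epoch have a nonpositive sum.

The \emph{value} of an arrival is $u=e^{f/g}$, where $f$ is the debt of the drone as it enters the room. An arrival of weight $w$ raises $\Phi$ by
\[
u\big(1-e^{-w/(\beta g)}\big)\le\frac{wu}{\beta g}.
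\]
Let $u_1\ge u_2\ge\cdots$ be the values of the arrivals in the epoch, padded with zeros, and put $U=u_1+\dots+u_g$. A drone that arrives several times contributes several values. The weights are at most $1$ and sum to at most $g+1$. The total increase is therefore at most
\[
\frac{u_1+\dots+u_{g+1}}{\beta g}\le\frac{(1+1/g)U}{\beta g}=\frac U{g+1}.
\]
Debts do not change while drones wait in a room, and a smallest debt is always the one evicted. The room thus ends the epoch with the $g$ largest values, or with all of them if there are fewer. The promotion event lowers $\Phi$ by $(1-e^{-1/g})U\ge U/(g+1)$.

Hence the final value of $\Phi$ is at most $m'$, and every adjusted debt is at most $g\ln m'$.
\end{proof}

\begin{theorem}
\label{thm:counter}
For every MDSP instance and every $\eps\in(0,\frac12]$, an $(\eps,K)$-solution with
\[
K=O\big(\eps^{-4}\log^2(m/\eps)\big)
\]
can be computed deterministically in time polynomial in the input size and $1/\eps$.
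\end{theorem}

\begin{proof}
With one auxiliary variable for each maximum in the width, line 1 of Algorithm \ref{alg:counter} is a linear program with $O(nk)$ variables and constraints. The remaining steps are also polynomial in the input size and $g$. By Lemmas \ref{lem:relax} and \ref{lem:integral}, the accepted jobs have reward at least $\OPT$. By Lemma \ref{lem:pool}, they are all served. The assignments are compatible, because a drone enters a pool only when it is not flying.

Consider a drone with assignment $S$ that was promoted $\pi$ times. Its final debt is $f=\beta^{-1}\sum_{j\in S}w_j-\pi$. Its level rose by $\sum_{j\in S}a_j+\pi$, which is at most $k+1$. By Lemma \ref{lem:debt},
\[
\kappa\,\mathcal W(S)=\sum_{j\in S}a_j+\beta(\pi+f)\le\beta\,(k+2+g\ln m').
\]
We have $\ln m'=O(\ln(2mg))=O(\kappa/g^2)$, so $\mathcal W(S)\le1+O(1/g)$. For a suitable $g=\Theta(1/\eps)$, this is at most $1+\eps$. The number of spare drones is $O(k^2)=O(\eps^{-4}\log^2(m/\eps))$.
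\end{proof}

\subsection{The Bundling Algorithm}

A random counter needs about $\eps^{-2}$ levels to reach accuracy $\eps$. To obtain a bound linear in $1/\eps$, we now record battery use almost exactly. This requires many levels, but an averaging step makes the rounding error at each level very small.

\subsubsection{Definitions}

Let $g=\lceil1/\eps\rceil$. If $g\ge n$, we give every job its own drone, so assume $g<n$. Put
\[
R=\lceil24\ln n\rceil,\qquad L=g(R+2)n,\qquad H^*=L+(R+2)n .
\]
The \emph{size} of job $j$ is $\lceil Lc_j\rceil$, and the size $\sigma(S)$ of a set of jobs is the sum of their sizes. A set of cost at most $1$ has size at most $L+n$. A set of size at most $H^*$ has cost at most $1+\eps$.

\begin{define}[Bundles and tours]
A bundle is a nonempty compatible set $A$ of jobs. It is treated as one job, lasting from its first launch $l(A)$ to its last rendezvous $r(A)$. A tour is a sequence of bundles in which each bundle ends no later than the next one begins. Its size is the total size of its bundles.
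\end{define}

\begin{define}[Layout]
A placement is a pair $(A,y)$ of a bundle and an integer level $y\ge0$. It departs from the point $(l(A),y)$ and arrives at the point $(r(A),y+\sigma(A))$. A layout $x$ gives nonnegative weights to finitely many placements. Its height is the largest arrival level with positive weight. The weight of a bundle is the total weight of its placements.
\end{define}

For a set $Q$ of points, let $x[Q]$ be the weight departing from $Q$ minus the weight arriving in $Q$. As before, we define
\[
\width(x)=\sum_{y\ge0}\max_t\,x\big[[0,t]\times\{y\}\big].
\]
An \emph{anchored rectangle} is a set $[0,t]\times[y_1,y_2]$. All our layouts have height at most $H^*$, so their points lie in a grid $\{0,\dots,2^{\lambda-1}-1\}^2$ with $\lambda=O(\log n)$. We put
\[
D=40\lambda^4,\qquad E=2DH^*/n=O(g\log^5n).
\]

\subsubsection{Algorithm Description}

Algorithm \ref{alg:bundle} first chooses the jobs to serve. It then glues them together until there are few enough bundles to give each one a drone. Throughout, it keeps a layout in which every current bundle has weight $1$. To \emph{smooth} a layout is to replace each placement $(A,y)$ by the $n$ placements $(A,y),\dots,(A,y+n-1)$, dividing its weight equally among them.

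\begin{algorithm}[h]
\caption{BundlingMDSP}
\label{alg:bundle}
\begin{algorithmic}[1]
\State Among layouts of single jobs with height at most $L+n$, width at most $m$ and job weights $x_j\le1$, find one that maximizes $\sum_jp_jx_j$
\State Round it by Lemma \ref{lem:round}, and let $\mathcal A$ be the family of chosen jobs
\State Smooth the layout
\For{$R$ rounds}
\State Glue pairs of bundles in $\mathcal A$ and update the layout by Lemma \ref{lem:glue}
\EndFor
\State Return the bundles of $\mathcal A$, one per drone
\end{algorithmic}
\end{algorithm}

\subsubsection{Runtime and Feasibility}

\begin{lemma}
\label{lem:tours}
The following objects can be converted into one another, preserving the weight of every bundle, in time polynomial in their description, $n$ and $H$:
\begin{itemize}
\item a weighted collection of tours, each of size at most $H$, with total weight at most $W$;
\item a layout of height at most $H$ and width at most $W$.
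\end{itemize}
\end{lemma}

\begin{proof}
Given a tour, place each bundle at the total size of its predecessors. Every departure except the first follows an arrival at the same level, so this layout has width at most $1$. Width is subadditive and scales with the weights, which gives one direction.

Conversely, let $d_y=\max_tx[[0,t]\times\{y\}]$. Inject $d_y$ units of flow at $(0,y)$. Regard each placement as an arc from its departure to its arrival, carrying its weight. Send $d_y-x[[0,t]\times\{y\}]\ge0$ units from $(t,y)$ to $(t+1,y)$. This is an acyclic flow of value $\width(x)$ that ends at time $2n+1$. Decompose it into paths. The placements on each path form a tour of size at most $H$.
\end{proof}

The next lemma is the reason for smoothing. It charges the rounding error once for every $n$ levels.

\begin{lemma}
\label{lem:smooth}
Let $x$ and $x'$ be layouts of height at most $H\le H^*-n$, possibly on different bundles. Suppose that $x'[Q]\le x[Q]+2D$ for every anchored rectangle $Q$. Then smoothing $x'$ gives a layout $\bar x$ of height at most $H+n$ and width at most $\width(x)+E$.
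\end{lemma}

\begin{proof}
Define $d_y$ from $x$ as above, with $d_y=0$ for $y<0$. For all $t$ and $y$,
\[
\bar x\big[[0,t]\times\{y\}\big]
=\frac1n\,x'\big[[0,t]\times[y-n+1,y]\big]
\le\frac1n\Big(2D+\sum_{z=y-n+1}^yd_z\Big).
\]
Only the levels $0\le y<H+n$ occur in $\bar x$, and there are at most $H^*$ of them. Summing over these levels proves the bound.
\end{proof}

We next describe the rounding. Let $\mathcal A$ be a family of disjoint bundles. An \emph{option} is one of the following:
\begin{itemize}
\item a \emph{single}, which covers one bundle of $\mathcal A$ and either places it or rejects it (a rejection has no points);
\item a \emph{pair}, which covers two bundles $A,A'\in\mathcal A$ with $r(A)\le l(A')$ and places $A\cup A'$.
\end{itemize}
A nonnegative weighting of options is \emph{exact} if every bundle is covered with total weight $1$. An option is \emph{fractional} if its weight lies in $(0,1)$. We write $F$ for the number of fractional options and $V$ for the number of bundles that they cover. Each of these $V$ bundles is covered by at least two fractional options.

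\begin{lemma}
\label{lem:round}
Given an exact weighting $x$ and a linear objective, we can find in polynomial time an exact weighting $x'$ with the following properties:
\begin{itemize}
\item it agrees with $x$ on all options of weight $0$ or $1$, and its objective is no smaller;
\item $|x'[Q]-x[Q]|\le D$ for every anchored rectangle $Q$;
\item it satisfies $F\le\frac54V$.
\end{itemize}
If no bundle is covered by two fractional pairs of $x$, then $x'$ is integral.
\end{lemma}

\begin{proof}
A dyadic rectangle is a product of two intervals of the form $[a2^b,(a+1)2^b)$ inside the grid. Every point lies in $\lambda^2$ of them. Call one \emph{crowded} if more than $10\lambda^2$ fractional options have a point in it. An option has at most two points, so at most $F/5$ rectangles are crowded.

While $F>\frac54V$, freeze the integral options. Consider the polytope in $[0,1]^F$ defined by exactness and by keeping the value of every crowded rectangle unchanged. Move to a vertex that maximizes the objective. There are at most $V+F/5<F$ equations, so the number of fractional options decreases. The right-hand sides always differ from their initial values by integers, so each of these linear programs has polynomial size.

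The value of a dyadic rectangle changes only after it has ceased to be crowded, and then by at most $10\lambda^2$ in total. An anchored rectangle is a disjoint union of at most $4\lambda^2$ dyadic ones. This gives the error bound $D$.

For the last claim, the number $P$ of fractional pairs in $x'$ is at most $V/2$. Counting incidences gives $F+P\ge2V$, so $F\ge\frac32V$. Together with $F\le\frac54V$, this forces $F=V=0$.
\end{proof}

\begin{lemma}
\label{lem:glue}
Suppose that a layout on $\mathcal A$ gives every bundle weight $1$, and has height at most $H\le H^*-n$ and width at most $W$. In polynomial time, we can glue at least $(|\mathcal A|-W)/24$ disjoint pairs of bundles and find a layout on the new family. It gives every bundle weight $1$, and has height at most $H+n$ and width at most $W+E$.
\end{lemma}

\begin{proof}
Convert the layout into tours. In each tour, join the first bundle with the second, the third with the fourth, and so on. By Lemma \ref{lem:tours}, the resulting tours give a layout $x$ of height at most $H$ and width at most $W$. We view $x$ as an exact weighting of options, with no rejections. At most one bundle per tour stays single, so the pairs have total weight at least $(|\mathcal A|-W)/2$.

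Apply Lemma \ref{lem:round}, with the total weight of the pairs as the objective. We claim that some disjoint fractional pairs now carry at least $\frac1{12}$ of the weight of all fractional pairs.

Let $F_1$ be the number of fractional singles. For each of the $V$ bundles $A$ covered by fractional options, let $\deg A\ge2$ be the number of these options. Since $\sum_A\deg A=2F-F_1$, we have
\[
F_1+\sum_A(\deg A-2)=2F-2V\le V/2 .
\]
Thus at least $V/2$ bundles are covered by exactly two fractional options, both of which are pairs. One of the two has weight at least $\frac12$. Hence there are at least $V/4$ fractional pairs of weight at least $\frac12$. By exactness, each shares a bundle with at most two others. A greedy choice gives at least $V/12$ disjoint ones, of total weight at least $V/24$. All fractional pairs together weigh at most $V/2$, which proves the claim.

Keep these pairs and the integral pairs. Split every other pair $(A\cup A',y)$ by moving its weight to each of the singles $(A,y)$ and $(A',y+\sigma(A))$. This preserves exactness and the height bound. It adds an arrival and a departure at the same level, with the arrival no later than the departure. So it does not increase the value of any anchored rectangle.

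Apply Lemma \ref{lem:round} again with the same objective. The result $x'$ is integral and contains at least $(|\mathcal A|-W)/24$ pairs, which we glue. Every anchored rectangle satisfies $x'[Q]\le x[Q]+2D$. By Lemma \ref{lem:smooth}, smoothing $x'$ gives the required layout.
\end{proof}

\subsubsection{Approximation Guarantee}

\begin{theorem}
\label{thm:bundle}
For every MDSP instance and every $\eps\in(0,\frac12]$, an $(\eps,K)$-solution with $K=O(\eps^{-1}\log^6n)$ can be computed deterministically in polynomial time.
\end{theorem}

\begin{proof}
Line 1 of Algorithm \ref{alg:bundle} is a linear program of polynomial size. By Lemma \ref{lem:tours}, its value is at least $\OPT$. Add rejections to make its solution exact, and apply Lemma \ref{lem:round} with the reward as the objective. There are no pairs, so the result is integral. The chosen jobs have reward at least $\OPT$, and none of them is discarded later.

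By Lemmas \ref{lem:smooth} and \ref{lem:glue}, the layout after $i$ rounds has height at most $L+(i+2)n$ and width at most $W_i=m+(i+1)E$. The height hypothesis of Lemma \ref{lem:glue} therefore holds in all $R$ rounds. Each round starts from weights that are multiples of $1/n$, so the total time is polynomial.

Let $\mathcal A_i$ be the family after $i$ rounds. Lemma \ref{lem:glue} gives
\[
|\mathcal A_{i+1}|-W_{i+1}\le\tfrac{23}{24}\big(|\mathcal A_i|-W_i\big).
\]
Hence $|\mathcal A_R|\le W_R+n(23/24)^R\le W_R+1=m+O(g\log^6n)$. Every final bundle occurs in a layout of height at most $H^*$. Its size is thus at most $H^*$, and its cost is at most $1+\eps$.
\end{proof}

\section{Approximation Schemes and Other Consequences}
\label{sec:cor}

We first exchange the spare drones for a small loss of reward. This answers the PTAS question of \cite{anupam23} when a margin is allowed, and in two settings without one.

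\begin{corollary}
\label{cor:ptas}
For every fixed $\eps\in(0,\frac12]$, reward at least $(1-\eps)\OPT$ can be obtained in polynomial time with $m$ drones in each of the following settings.
\begin{enumerate}
\item The costs are arbitrary, and the drones may use capacity $(1+\eps)B$.
\item All costs equal $1$, and the drones use capacity $B$.
\item All costs are at most $B_0$, and the drones use capacity $B\in[B_0,2B_0]$. Here $B$ must avoid an exceptional set of measure at most $\eps B_0$, which depends on the rest of the instance.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Let $K$ be the bound in Theorem \ref{thm:counter}. If $K\le\eps m$, keep the $m$ best drones, which earn at least $\frac m{m+K}\OPT$. Otherwise, $m$ is bounded by a function of $\eps$. In that case, replace $c_j$ by $\lceil nc_j/(\eps B)\rceil$ and $B$ by $n/\eps+n$. Process the jobs in launch order by dynamic programming, recording the last rendezvous time and the rounded cost of each drone, as \cite{anupam23} do for unit costs. There are $(n/\eps)^{O(m)}$ states, and the result is an $(\eps,0)$-solution.

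(2) We may take $B$ to be an integer. Apply (1) with $\eps/2$, and keep the $B$ most rewarding jobs of each overfull drone. This loses a further factor of at most $1+\eps/2$.

(3) Assume that some reward is positive, and let $\phi(B)$ be the natural logarithm of the optimum for capacity $B$. It is nondecreasing. An assignment of cost at most $2B_0$ splits into a prefix, one job and a suffix, each of cost at most $B_0$. Thus $\phi(2B_0)-\phi(B_0)\le\ln3$. With $h=\eps^2B_0/4$, we get
\[
\int_{B_0+h}^{2B_0}\big(\phi(B)-\phi(B-h)\big)\,dB\le h\ln3 .
\]
Outside a set of measure $h+2h\ln3/\eps\le\eps B_0$, we therefore have $B\ge B_0+h$ and $\phi(B)-\phi(B-h)\le\eps/2$. For such $B$, apply (1) with capacity $B-h$ and accuracy $\eps^2/8$. Each drone uses at most $B$, and the reward is at least $(1-\eps^2/8)e^{-\eps/2}\OPT\ge(1-\eps)\OPT$.
\end{proof}

Because our main theorems lose no reward, they also apply when jobs are mandatory. The second part below concerns unequal batteries, which \cite{jana22} asked about.

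\begin{corollary}
Let $K(m)$ be the smaller of the bounds in Theorems \ref{thm:counter} and \ref{thm:bundle}. The following can be done in time polynomial in the input size and $1/\eps$.
\begin{enumerate}
\item If $m^*$ drones of capacity $B$ can serve all jobs, we can serve all jobs with $m^*+K(m^*)$ drones of capacity $(1+\eps)B$.
\item If the drones have capacities $B_1,\dots,B_m\le B$, we can collect their optimal reward using capacities $B_i+\eps B$ and $O(K(m))$ spare drones of capacity $(1+\eps)B$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), set all rewards to $1$ and try $m=1,2,\dots$ until all jobs are served. For (2), add $m$ dummy jobs with a common interval before all real jobs. Dummy $i$ has cost $B-B_i$ and a reward larger than the sum of all real rewards. A solution that reaches the new optimum serves every dummy, each on a different drone. The real jobs that share a drone with dummy $i$ cost at most $B_i+\eps B$.
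\end{proof}

\section{A Lower Bound for Unit-Cost MDSP}
\label{sec:hard}

\cite{bodlaender95} showed that it is NP-hard to decide whether all jobs of a unit-cost instance can be served. We need a gap that grows almost linearly with $B$. We use two published results.
\begin{itemize}
\item Given a tripartite graph and its three parts, it is NP-complete to decide whether its edges can be partitioned into triangles \citep{colbourn84}.
\item In time polynomial in $N$, one can construct a set $X\subseteq\{1,\dots,N\}$ of size $N^{1-o(1)}$ in which $a+b=2c$ implies $a=b=c$ \citep{behrend46}.
\end{itemize}
The first step of the proof is the construction of \cite{ruzsa78}. Constructions of this kind also give large integrality gaps for triangle packing \citep{balogh24}.

\begin{theorem}
\label{thm:hard}
Fix $\delta\in(0,1)$. For unit-cost instances with integer capacity $B$ and $B\le n\le B^3$, it is NP-hard to distinguish the case where $m$ drones can serve all jobs from the case where more than $m+B^{1-\delta}$ drones are needed.
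\end{theorem}

\begin{proof}
Let $G_0$ be a tripartite graph with at least one edge. Add isolated vertices so that each part is a copy of $\{1,\dots,q\}$, with $q$ large in terms of $\delta$. We may assume that $G_0$ is \emph{balanced}, meaning that each vertex has equally many neighbors in the two other parts. Otherwise it has no triangle partition.

\emph{The graph.} Put $N=q^{\lceil2/\delta\rceil}$ and take $X$ as above. We build a graph $G$ with parts $T_1,T_2,T_3$, each a copy of $\{1,\dots,3N\}\times\{1,\dots,q\}$. For every $z\in\{1,\dots,N\}$ and $a\in X$, insert a copy of $G_0$ whose three parts have first coordinates $z$, $z+a$ and $z+2a$. An edge determines $z$ and $a$, so the copies are edge-disjoint.

A triangle of $G$ has first coordinates $z$, $z+a$ and $z+a+b=z+2c$, with $a,b,c\in X$. Thus $a=b=c$, and the triangle lies in one copy.

The graph $G$ is balanced, so any two parts are joined by the same number of edges. Call this number $m$. If $G_0$ has a triangle partition, then so does $G$. If not, every copy falls at least one triangle short, and $G$ has at most $m-N|X|$ edge-disjoint triangles.

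\emph{The jobs.} Number the vertices of each part from $1$ to $k=3Nq$, and put $B=k+3$. Below, $u\in T_1$, $v\in T_2$ and $w\in T_3$.
\begin{itemize}
\item An edge $uv$ gives the long job $(u,k+v)$ and the $u$ short jobs $(0,1),\dots,(u-1,u)$.
\item An edge $vw$ gives the long job $(k+v,2k+w)$.
\item An edge $wu$ gives the long job $(2k+w,3k+u)$ and the $k-u$ short jobs $(3k+u,3k+u+1),\dots,(4k-1,4k)$.
\end{itemize}
Since $G$ is balanced, there are exactly $n=mB$ jobs, and their total length is $4km$. As $1\le m\le k^2$, we have $B\le n\le B^3$.

The edges of a triangle give a compatible set of $u+3+(k-u)=B$ jobs. So $m$ drones suffice when $G_0$ has a triangle partition.

Now suppose that $G_0$ has none and that $m+K$ drones serve all jobs. Their total idle time in $(0,4k)$ is $4kK$, and their total unused capacity is $BK$. For each drone, both quantities are nonnegative integers. Hence at least $m+K-(5k+3)K$ drones have no idle time and no unused capacity.

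Consider such a drone. The intervals $(k,k+1)$, $(2k,2k+1)$ and $(3k,3k+1)$ are covered precisely by the long jobs of the first, second and third kind, respectively. So the drone has exactly one long job of each kind. No short job meets $(k,3k+1)$, so these three jobs follow one another without gaps. They therefore come from edges $uv$, $vw$ and $wu'$. The rest of the time is filled by $u+(k-u')$ short jobs. The drone has exactly $k+3$ jobs, so $u=u'$ and the three edges form a triangle.

Different drones give edge-disjoint triangles. Thus $m-(5k+2)K\le m-N|X|$, and
\[
K\ge\frac{N|X|}{7k}=\frac{|X|}{21q}\ge N^{1-\delta/2-o(1)}.
\]
On the other hand, $B\le6N^{1+\delta/2}$, so $B^{1-\delta}\le6N^{1-\delta/2-\delta^2/2}$. For large $q$, we conclude that $K>B^{1-\delta}$.
\end{proof}

\begin{corollary}
\label{cor:hard}
Fix $\delta\in(0,1)$ and $C>0$. Unless $P=NP$, no algorithm polynomial in the input size and $1/\eps$ always finds an $(\eps,K)$-solution with $K\le C\eps^{-1+\delta}\log^Cn$. This holds even when all costs and rewards equal $1$.
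\end{corollary}

\begin{proof}
Take the instances of Theorem \ref{thm:hard} for $\delta/2$, with unit rewards, and put $\eps=1/(B+1)$. The margin is too small to admit an additional job. For large $B$, we have $C\eps^{-1+\delta}\log^Cn\le B^{1-\delta/2}$. The algorithm would therefore serve all jobs in the first case of the theorem and not in the second.
\end{proof}

\section{Conclusion}
\label{sec:end}

We have shown that, with any fixed battery margin, $O(\log^2m)$ spare drones allow a polynomial-time algorithm to collect the full optimal reward of an MDSP instance. When the margin $\eps$ is part of the input, the number of spare drones can be made linear in $1/\eps$ up to a polylogarithmic factor in $n$, and no smaller power is possible unless $P=NP$. Under the same assumption, Theorem \ref{thm:hard} shows that polylogarithmically many spare drones do not suffice without a margin.

Our results do not determine the best approximation ratio for arbitrary costs and worst-case $B$ when neither a margin nor spare drones are allowed. They also leave two questions about the trade-off. The first is whether the number of spare drones can be bounded by a function of $\eps$ alone. In our proof, the factor $\log m$ enters through the tail bound of Lemma \ref{lem:relax}, the outer swaps of Lemma \ref{lem:bit} and the debt bound of Lemma \ref{lem:debt}. The second is whether one algorithm can combine our two guarantees and use $\eps^{-1}\log^{O(1)}(m/\eps)$ spare drones.

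\end{document}
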